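# Existence of State Values for Optimal Policies under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric actor-critic methods often pair a history-based policy with a critic which sees only the system state. Baisero and Amato argued that the target of such a critic, the time-invariant state value function, is generally ill-defined. We determine how far this conclusion extends to the policies which reinforcement learning aims to find. Say that a policy *has state values* if the best state critic for episodes of length $N$ converges as $N$ grows. We construct a two-state POMDP, with transition probabilities arbitrarily close to $1/2$, whose unique optimal policy has no state values. With three states, every other scheme for averaging over time can fail too, and with four states existence is undecidable. State values can also fail to exist under $\varepsilon$-greedy exploration and under Tsallis entropy regularization. In contrast, the optimal policy under Shannon entropy regularization has state values in every finite POMDP. This follows from a law of large numbers for controlled beliefs which needs no mixing, observability, or filter stability, and whose continuity assumption on the policy has the optimal exponent.

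## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) must act on its history of actions and observations. When it is trained in simulation, the latent state is also available, and a common way to use it is to train a *state critic* [21]. Such a critic is meant to estimate $V^\pi(s)$, the expected return which follows a visit to state $s$.

Baisero and Amato [1, Theorem 4.1] observed that this quantity is problematic. The return depends on the history, so $V^\pi(s)$ requires a distribution over histories of all lengths, and the POMDP does not supply one. They predict that the target of a state critic can keep shifting even under Monte Carlo training. Their argument, however, exhibits no POMDP or policy, and it leaves open the natural repair of averaging over the first $N$ steps and letting $N$ grow.

A policy which deliberately follows an erratic clock defeats this repair. The policies sought by reinforcement learning are much more constrained: they are stationary functions of the belief, determined by a Bellman equation. We settle the question for four standard kinds.

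| Policy | Always explores | Lipschitz in the belief | State values |
|---|---|---|---|
| greedy (optimal) | no | no | can fail to exist |
| $\varepsilon$-greedy | yes | no | can fail to exist |
| sparsemax (Tsallis entropy) | no | yes | can fail to exist |
| softmax (Shannon entropy) | yes | yes | exist in every finite POMDP |

In this work, (a) we strengthen the theorem of [1] to the unique optimal policy of a rapidly mixing POMDP with two states, the fewest possible; (b) we show that no averaging scheme repairs the definition, and that no algorithm recognizes when it fails; (c) we extend the failure to $\varepsilon$-greedy and sparsemax policies; and (d) we prove that it cannot be extended to softmax policies. More generally, an exploring belief policy with modulus of continuity $(\log 1/\delta)^{-\alpha}$ always has state values if $\alpha>1/2$, and need not have them if $\alpha<1/2$.

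The last result also applies outside asymmetric learning. It shows that a smooth exploring belief policy has a long-run on-policy distribution in any finite POMDP.

## 2 Related Work

Baisero and Amato [1] show that state values are well-defined for reactive policies when observations depend only on the current state. Lyu et al. [18] avoid the issue by assuming a finite horizon, and study the bias of state critics. We ask whether the dependence on the horizon disappears as the horizon grows.

The long-run behavior of *uncontrolled* beliefs was studied by Blackwell [4], Kaijser [11], and Kochman and Reeds [14]. Chigansky and van Handel [8] proved that a rank-one condition from [14] characterizes unique ergodicity. These results do not cover feedback from the belief to the actions. In control, ergodicity of the belief is commonly assumed or derived from filter stability [12]. Chatterjee et al. [7] construct well-behaved near-optimal policies for the long-run average objective, whereas our policy is given. The classical theory of random maps with place-dependent probabilities [2] assumes average contraction, which belief updates need not satisfy.

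Our positive result replaces the rank-one matrix of [14] with one of minimal rank, and uses the square-summability idea of Johansson and Öberg [10] for chains with infinite memory. The matching example adapts the hierarchical majorities of Bramson and Kalikow [5] and Berger et al. [3].

Our other examples draw on Keane's interval exchange [13], the realization of interval exchanges by piecewise contractions [22], Turakainen's embedding of linear maps into stochastic matrices [24], contractions with complicated projective dynamics [16], computation by piecewise affine maps [15], and Shapley's cycles in fictitious play [23]. Our contribution there is to make such dynamics *optimal* in a very small POMDP and visible in its state values. Undecidability of POMDP planning itself is due to Madani et al. [19].

## 3 Background

In this section, we fix the model, the four policies, and the definition of state values.

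**Notation.** Random variables are uppercase, and $\Delta\mathcal X$ is the set of distributions on $\mathcal X$. Beliefs are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and TV is total variation distance. The constant $C$ may change between occurrences.

### 3.1 POMDPs

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$, an initial belief $b_0$, rewards $R(s,a)$, a discount $\gamma\in(0,1)$, and matrices
$$M_{ao}(s,s')=\Pr(S_{t+1}=s',O_t=o\mid S_t=s,A_t=a).$$
Since $\sum_oM_{ao}$ is stochastic, every real vector $v$ satisfies
$$\sum_o\|vM_{ao}\|\le\|v\|.\tag{1}$$
For a history $h$, let $M_h$ be the product of its matrices. When $bM_h\neq0$, the updated belief is $b\cdot h=bM_h/\|bM_h\|$. The agent's belief is $B_t=b_0\cdot H_t$, and its return is $G_t=\sum_k\gamma^kR(S_{t+k},A_{t+k})$.

### 3.2 Belief Policies

A belief policy is a map $\pi\colon\Delta\mathcal S\to\Delta\mathcal A$. The *greedy* policy maximizes the optimal action value $Q^*(b,a)$. In our examples the maximizer is unique at every belief reached, so the optimal policy is unique on realizable histories. The *$\varepsilon$-greedy* policy replaces the greedy action by a uniform one with probability $\varepsilon$.

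The other two policies are optimal when an entropy bonus of weight $\lambda>0$ is added at each step. Let $Q$ be the resulting optimal action value. The Shannon bonus gives the *softmax* policy $\pi(a;b)\propto e^{Q(b,a)/\lambda}$ [9]. The Tsallis bonus $\frac\lambda2(1-\sum_a\pi(a;b)^2)$ gives the *sparsemax* policy, the Euclidean projection of $Q(b,\cdot)/\lambda$ onto $\Delta\mathcal A$ [17].

In both cases $Q(\cdot,a)$ is a supremum, over history policies, of uniformly bounded linear functions. Both policies are therefore Lipschitz in the belief.

### 3.3 State Values

The timed values $V_t^\pi(s)=\mathbb E[G_t\mid S_t=s]$ pose no difficulty [1]. The least-squares state critic over the first $N$ steps is
$$\bar V_N^\pi(s)=\frac{\sum_{t<N}\mathbb E[\mathbf 1\{S_t=s\}\,G_t]}{\sum_{t<N}\Pr(S_t=s)}.\tag{2}$$
We say that $\pi$ **has state values** if $\bar V^\pi_N(s)$ converges for every realizable $s$.

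Truncating the returns at time $N$ does not affect this definition. It changes the numerator by $O(\sum_{t<N}\gamma^{N-t}\Pr(S_t=s))$, which is bounded, and which tends to zero if the denominator is bounded.

For a distribution $w$ over times, define $\bar V_w^\pi$ by weighting both sums in (2) with $w(t)$, over all $t$. An *averaging scheme* is a sequence of distributions $w_N$ with $w_N(t)\to0$ for each fixed $t$. Examples are uniform weights, geometric weights with ratio tending to one, and point masses at $N$.

## 4 Ill-Defined State Values

In this section, we show that greedy, $\varepsilon$-greedy, and sparsemax policies need not have state values. Informally, two actions can be almost equally good for a belief while having very different values in each state. A faint trace of the distant past can then decide the action, and through it the state values.

### 4.1 Greedy Policy with Two States

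**Theorem 4.1.** *For every $\gamma$ and $\xi>0$, there is a POMDP with two states, four actions, one observation, and all transition probabilities within $\xi$ of $1/2$, whose unique optimal policy has no state values.*

We use a theorem of Keane [13]. There is a partition of $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_4$, and a bijection $f$ of $[0,1)$ which translates each of them, such that every forward orbit is dense and $f$ has two distinct ergodic invariant probability measures $\mu,\mu'$.

*Proof.* **An irregular orbit.** Since orbits are dense, both measures have full support and no atoms. They differ on some $I_i$. Otherwise the continuous function $\mu[0,x)-\mu'[0,x)$ would be $f$-invariant, hence constant, hence zero.

We can therefore choose $0<g_1<\dots<g_4\le1$ so that the step function $g$ equal to $g_i$ on $I_i$ has different integrals, say $\int g\,d\mu>\int g\,d\mu'$.

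Consider the averages $\frac1N\sum_{t<N}g(f^tx)$. They are locally constant at points whose orbits avoid the interval endpoints, and only countably many points are excluded. Fix $n$. By Birkhoff's theorem and full support, the points at which some average with $N>n$ exceeds $\int g\,d\mu-1/n$ contain a dense open set. The same holds for averages below $\int g\,d\mu'+1/n$. Baire's theorem gives a point $x_0$ whose orbit avoids the endpoints and whose averages diverge. Define $a_t$ by $f^tx_0\in I_{a_t}$.

**Transitions.** Fix a small $\kappa>0$, and let $e_j$ be the left endpoint of $f(I_j)$. Set
$$\nu=c\sum_{j=1}^4\sum_{n\ge0}\kappa^n\delta_{f^ne_j},\qquad \psi(x)=\nu[0,x],$$
where $c$ makes the total mass $\kappa$. The function $\psi$ is strictly increasing, and $\nu=c\sum_j\delta_{e_j}+\kappa f_*\nu$. If $x<x'$ lie in one $I_i$, then $(fx,fx']$ contains no $e_j$, so its mass is $\kappa\,\nu(x,x']$. Hence there are constants $|m_i|\le\kappa$ with
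$$\psi(fx)=\kappa\psi(x)+m_i\qquad(x\in I_i).\tag{3}$$

Take states $\pm1$ and actions $1,\dots,4$. Under action $i$, the next state has mean $\kappa s+m_i$. Identify a belief with its mean $z$, which is updated to $\kappa z+m_i$. Start from $z=\psi(x_0)$.

**Rewards.** Let $R(s,i)=g_is+r_i$, with $r_1=0$. The return of any action sequence is affine in $z$ with slope in $[0,2]$. Thus $V^*$ is 2-Lipschitz, whatever the $r_i$. Consequently
$$Q^*(z,i+1)-Q^*(z,i)=(g_{i+1}-g_i)z+r_{i+1}-r_i+\gamma\big[V^*(\kappa z+m_{i+1})-V^*(\kappa z+m_i)\big]\tag{4}$$
is strictly increasing in $z$ when $\kappa$ is small.

Let $\theta_i$ be the image under $\psi$ of the left endpoint of $I_{i+1}$. We want (4) to vanish at $z=\theta_i$ for $i=1,2,3$. Isolating the terms $r_{i+1}-r_i$ gives a fixed-point equation for these three differences. Its right side is continuous in the rewards and lies in $[-5\kappa,5\kappa]^3$, so Brouwer's theorem provides a solution.

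With these rewards, $i$ is the only optimal action at $\psi(x)$ for every interior point $x$ of $I_i$. By (3), the unique optimal policy plays $a_0,a_1,\dots$.

**Values.** We have $r_i=O(\kappa)$, and the state has mean $O(\kappa)$ after any transition. Hence $V_t^\pi(+1)=g_{a_t}+O(\kappa/(1-\gamma))$ and $\Pr(S_t=+1)=\frac12+O(\kappa)$. It follows that
$$\bar V^\pi_N(+1)=\frac1N\sum_{t<N}g(f^tx_0)+O\Big(\frac{\kappa}{1-\gamma}\Big).$$
The oscillation of the first term does not depend on $\kappa$, so a small $\kappa$ proves the theorem. ∎

### 4.2 Greedy Policy with Three or Four States

With more states, the direction in which the belief deviates from uniform can carry out a computation.

**Lemma 4.2.** *Fix $d\times d$ matrices $\Lambda_a$, column vectors $c_a\in\mathbb R^d$, and $\eta,Y>0$. For all small $\kappa>0$ there are POMDP dynamics with states $0,\dots,d$, one observation, and transition probabilities $\frac1{d+1}+O(\kappa)$, with rewards*
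$$R(0,a)=-\frac{1}{d+1}\sum_jc_a(j),\qquad R(i,a)=R(0,a)+c_a(i).$$
*Each row vector $y_0$ with $\|y_0\|\le Y$ determines an initial belief for which, writing $y_{t+1}=y_t\Lambda_{A_t}$:*

*(a) if $y_t\ne0$ and $y_t(c_a-c_{a'})\ge\eta\|y_t\|$ for all $a'\neq a$, then $a$ is the only optimal action at time $t$;*

*(b) for every policy and every $w$, $\ \bar V^\pi_w(s)=\sum_tw(t)\,\mathbb E[R(s,A_t)]+O(\kappa)$.*

*The constants depend only on $\Lambda,c,\eta,Y$. For rational data and $\kappa$, the construction is effective and rational.*

*Proof.* Let $u$ be the uniform belief. Let $J$ have rows $e_i-e_0$ for $1\le i\le d$, where $e_s$ is the point mass at $s$. Put $J'(s,i)=\mathbf 1\{s=i\}-\frac1{d+1}$. Then $JJ'=I$, $uJ'=0$, and $J\mathbf 1=0$. Define
$$M_a=\mathbf 1u+\kappa J'\Lambda_aJ,\qquad R(\cdot,a)=J'c_a,\qquad b_0=u+\kappa y_0J.$$
These are valid for small $\kappa$.

Every belief has the form $u+zJ$. Action $a$ earns $zc_a$ and changes $z$ to $\kappa z\Lambda_a$. Therefore every action sequence beginning with $a$ has return $zc_a+O(\kappa\|z\|)$. Taking $z=\kappa^{t+1}y_t$ proves (a).

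With one observation, future actions are independent of the current state given the history. Applying the same estimate to $e_s$ gives $\mathbb E[G_t\mid H_t,S_t=s,A_t]=R(s,A_t)+O(\kappa)$. Since $B_t(s)=\frac{1}{d+1}+O(\kappa)$ uniformly, (b) follows. ∎

Our first application shows that the uniform weights in (2) are not to blame.

**Theorem 4.3.** *There is a rational POMDP with three states, two actions, and positive transitions with the following property. For every averaging scheme, there is an initial belief from which the unique optimal policy has, at one state $s$,*
$$\limsup_N\bar V^\pi_{w_N}(s)\ge0.9,\qquad \liminf_N\bar V^\pi_{w_N}(s)\le-0.9.$$

*Proof.* Following Steinhaus's classical argument, choose successive disjoint finite time intervals $E_j$ and increasing indices $N_j$ with $w_{N_j}(E_j)\to1$. This is possible because the mass of each fixed initial interval tends to zero. Choose signs $a_t$ equal to $(-1)^j$ on $E_j$.

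Apply Lemma 4.2 with actions $\pm1$ and vectors $y=(1,z)$. Let $(1,z)\Lambda_a=(1,3z-2a)$ and $(1,z)c_a=\frac32az$. Start from $z_0=2\sum_ka_k3^{-k-1}$.

After the actions $a_0,\dots,a_{t-1}$, we have $z_t=2\sum_ka_{t+k}3^{-k-1}$, so $a_tz_t\in[\frac13,1]$. By (a), with $\eta=1/2$, the only optimal action is $a_t$. Since $R(2,a)=a$, part (b) gives the claim. Only $z_0$ depends on the scheme. ∎

**Theorem 4.4.** *Fix any $\gamma$. It is undecidable whether the optimal policy has state values, even for rational POMDPs with four states, one observation, positive transitions, and a unique optimal policy.*

We use two results of Minsky [20]. Halting of two-counter machines is undecidable. Also, a two-counter machine can simulate four counters by storing $2^{n_1}3^{n_2}5^{n_3}7^{n_4}$, taking time at most proportional to this number for each simulated step.

*Proof.* Given a two-counter machine $\mathcal M$, build a four-counter machine which starts with $n_3=1$ and works in stages. Each stage performs one step of $\mathcal M$, multiplies $n_3$ by ten using $n_4$ as scratch space, and flips a parity bit in the control state. If $\mathcal M$ halts, the machine stays in a fixed configuration.

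Let $\mathcal M'$ be its two-counter simulation. If stage $k$ of $\mathcal M'$ ends at time $N_k$, then
$$5^{10^k}-1\le N_k\le C\,10^k\,210^{10^k}.$$
Thus $N_{k-1}/N_k\to0$ when $\mathcal M$ does not halt. Number the control states $q$ of $\mathcal M'$ so that $q\le m$ in odd stages and $q\ge m+1$ in even stages.

Encode a configuration $(q,n_1,n_2)$ of $\mathcal M'$ as $y=(1,z)$, where $z=(2q+2^{-n_1},\,2^{-n_2})$. There is one action $a$ for each control state $q$ and each outcome of the two zero tests. Give it the center $p_a=(2q+\zeta_1,\zeta_2)$, where $\zeta_i=1$ if counter $i$ is zero and $\zeta_i=1/4$ otherwise. Put
$$yc_a=2\langle z,p_a\rangle-\|p_a\|_2^2=\|z\|_2^2-\|z-p_a\|_2^2.$$
In each coordinate, $z$ is within $1/4$ of the correct center coordinate and at least $1/2$ from any other. The correct action therefore wins by at least $3/16$, while $\|y\|$ stays bounded.

If the corresponding instruction moves to $q'$ and adds $d_i$ to counter $i$, let $\Lambda_a$ implement the affine map
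$$z\mapsto\big(2q'+2^{-d_1}(z_1-2q),\ 2^{-d_2}z_2\big).$$
By Lemma 4.2(a), the optimal policy runs $\mathcal M'$.

If $\mathcal M$ halts, the action is eventually constant. So are the timed values, and state values exist. Otherwise, note that $R(2,a)-R(0,a)=4q+2\zeta_1$ is at most $4m+2$ in odd stages and at least $4m+4$ in even stages. By Lemma 4.2(b), $\bar V^\pi_{N_k}(2)-\bar V^\pi_{N_k}(0)$ diverges for small $\kappa$. ∎

### 4.3 $\varepsilon$-Greedy Policy

One random action can destroy the preceding computations. The next example tolerates any fixed exploration rate below one.

**Theorem 4.5.** *For every $\varepsilon\in[0,1)$, there is a rational POMDP with four states, three actions, one observation, and positive transitions whose $\varepsilon$-greedy policy has no state values, for every $\gamma$.*

*Proof.* Apply Lemma 4.2 with coordinates and actions $i\in\{1,2,3\}$, read modulo 3. Write $y_i=8^{v_i}$ and let $yc_i=y_i$. Action $i$ adds $1$ to $v_{i+1}$ and subtracts $10$ from $v_{i-1}$.

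Start with $v_i\in\mathbb Z+i/3$ and $\|y\|\le2$. Any two coordinates of $y$ then always differ by a factor of at least two. By (a), with $\eta=1/6$, the greedy action is always the *leader* $\arg\max_iv_i$.

Each leader promotes its successor, and the periods of leadership grow geometrically. Lemma A.1 provides an initial $v$ and deterministic times $N_k\to\infty$ such that $k\bmod3$ leads for an expected fraction at least $0.85$ of the first $N_k$ steps. The expected frequency of action 1 therefore oscillates by at least $0.7(1-\varepsilon)$. Since $R(1,a)=\mathbf 1\{a=1\}-1/4$, part (b) finishes the proof. ∎

### 4.4 Sparsemax Policy

All the policies so far are discontinuous in the belief. Continuity alone does not remove the problem.

**Theorem 4.6.** *For every $\gamma$ and $\lambda>0$, there is a POMDP with four states, three actions, and one observation whose sparsemax policy has no state values.*

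*Proof.* By scaling rewards, assume $\lambda=1$. Let $L\ge1/(1-\gamma)$ be a large perfect square. The states are pairs $(z,x)\in\{\pm1\}^2$, with initially independent coordinates of means $1/2$ and $1/L$.

- For each $\sigma=\pm1$, the action *guess $\sigma$* keeps the state and earns $4\sigma z-2$.
- The action *switch* earns $2x-1$ and negates $z$. It keeps $x$ with probability $1/L$ and otherwise redraws it uniformly.

In stage $k$, meaning after $k$ switches, the coordinates are independent with means $(-1)^k/2$ and $\delta_k=L^{-k-1}$. The better guess has expected reward $0$, the other guess has $-4$, and switching has $2\delta_k-1$. The largest one-step reward including the bonus is $\delta_k^2$. The regularized optimal value of stage $k$ therefore satisfies $0\le U_k\le\delta_k^2/(1-\gamma)$.

Projection onto the simplex gives the worse guess probability zero, and gives switching probability
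$$p_k=\delta_k+\tfrac\gamma2(U_{k+1}-U_k)\in[\delta_k/2,\,2\delta_k].$$
Let $N_k=L^{k+1/2}$. The expected time before stage $k$ is at most $4L^k$. The probability of leaving stage $k$ before time $N_k$ is at most $N_kp_k\le2/\sqrt L$. Hence stage $k$ occupies an expected fraction at least $1-6/\sqrt L$ of the first $N_k$ steps.

Given a history in stage $k$ and the state $(z,x)$, the expected return is
$$\frac{4(-1)^kz-2}{1-\gamma}+O\Big(\frac1{L(1-\gamma)^2}\Big).$$
Every state always has belief probability at least $1/16$. As $L\to\infty$, uniformly in $k$, the value $\bar V^\pi_{N_k}(1,1)$ thus approaches $2/(1-\gamma)$ for even $k$ and $-6/(1-\gamma)$ for odd $k$. ∎

## 5 Well-Defined State Values

In this section, we show that exploration and continuity together exclude all such examples. Call a belief policy *exploring* if $\pi(a;b)\ge c>0$ for all $a,b$. Call it *$\alpha$-regular* if
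$$\|\pi(\cdot;b)-\pi(\cdot;b')\|\le C\,\omega_\alpha(\|b-b'\|),\qquad \omega_\alpha(\delta)=\big(3+\log\tfrac1\delta\big)^{-\alpha}.$$
A Lipschitz or Hölder policy is $\alpha$-regular for every $\alpha>0$.

**Theorem 5.1.** *In any finite POMDP, let $\pi$ be exploring and $\alpha$-regular for some $\alpha>1/2$. From every initial belief, the empirical distribution $\frac1N\sum_{t<N}\delta_{B_t}$ converges weakly almost surely, and $\pi$ has state values.*

**Corollary 5.2.** *The softmax policy has state values in every finite POMDP, for every $\gamma$ and every $\lambda>0$.*

The limiting distribution may be random, and the belief may never forget its initial value. We therefore first locate the set of beliefs in which a trajectory settles, and then prove uniqueness within that set. The hypotheses of Theorem 5.1 are in force until its proof is complete.

Call $K\subseteq\Delta\mathcal S$ *invariant* if $b\cdot ao\in K$ whenever $b\in K$ and $bM_{ao}\neq0$. Call it *minimal* if it is minimal among nonempty closed invariant sets. By compactness and Zorn's lemma, every nonempty closed invariant set contains a minimal one. In a minimal set, the beliefs reachable from any point are dense. Write $\operatorname{cone}K=\{rb:r\ge0,\ b\in K\}$.

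**Lemma 5.3.** *Almost surely, the set $\Omega$ of limit points of $(B_t)$ is minimal.*

*Proof.* Take a ball from a countable base, and a pair $ao$ with $\|bM_{ao}\|$ bounded away from zero on that ball. By exploration and the conditional Borel–Cantelli lemma, if the ball is visited infinitely often then $ao$ follows infinitely many of these visits. By continuity of the update, $\Omega$ is almost surely invariant.

For a nonempty closed invariant $K$, let $d_K(v)$ be the distance from $v$ to $\operatorname{cone}K$. This cone is preserved by each $M_{ao}$. Homogeneity and (1) give
$$\sum_o\|bM_{ao}\|\,d_K(b\cdot ao)=\sum_od_K(bM_{ao})\le d_K(b).\tag{5}$$
Thus $d_K(B_t)$ is a nonnegative supermartingale and converges almost surely. The functions $d_K$ form a subset of the separable space $C(\Delta\mathcal S)$. By uniform approximation, convergence holds almost surely for all $K$ simultaneously.

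Now take a minimal $K\subseteq\Omega$. Then $d_K(B_t)$ tends to zero along a subsequence, and hence along the whole sequence. So $\Omega=K$. ∎

**Lemma 5.4.** *Let $K$ be minimal and $b\in K$. There are a history $h$ and a neighborhood of $b$ in $K$ on which $\|pM_h\|$ is bounded away from zero and*
$$\|p\cdot h-q\cdot h\|\le\tfrac18\|p-q\|.$$

*Proof.* Let $W=\operatorname{span}K$. Let $\Gamma$ be the closure of the set of operators $rM_h|_W$ with $r\ge0$. It is closed under products, and its elements preserve both $\operatorname{cone}K$ and the nonnegative vectors of $W$. Choose a nonzero $E\in\Gamma$ of minimal rank, and put $U=WE$. We first show that $KE$ lies in finitely many rays.

Let $\mathcal G$ be the closure of $\{(FE)|_U:F\in\Gamma\}$. It is closed under products and nonnegative scaling. For $g\in\mathcal G$, the operator $Eg$ belongs to $\Gamma$ and has image $Ug$. By minimality of the rank, $g$ is zero or invertible.

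Compactness of the unit sphere of $\mathcal G$ now shows that $\mathcal G_1=\{g\in\mathcal G:|\det g|=1\}$ is compact. A compact semigroup of invertible matrices is a group, because $g^{-1}$ is a limit of powers of $g$.

This group preserves the cone $U\cap\mathbb R_+^{\mathcal S}$. The cone is pointed and polyhedral, and it spans $U$ because it contains $KE$. The group therefore permutes finitely many extreme rays which span $U$. An element fixing each ray scales it by a positive number, and compactness forces that number to be one. Hence $\mathcal G_1$ is finite.

Fix a nonzero $v\in KE$. Since $v\in\operatorname{cone}K$, every $p\in K$ is a limit of vectors $rvM_h$. So $pE$ lies on one of the finitely many rays $\mathbb R_+vg$ with $g\in\mathcal G_1$, as claimed.

By density, some history $h'$ has $bM_{h'}E\ne0$. Put $F=M_{h'}E$ and $\Phi_F(p)=pF/(pF\mathbf 1)$. On a small closed ball around $b$ in $W$, the denominator is bounded away from zero. On $K$, the continuous map $\Phi_F$ takes finitely many values, so after shrinking the ball it is constant there.

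As $F'\to F$, the derivative of $\Phi_{F'}-\Phi_F$ tends to zero uniformly on the ball. Choose $F'=rM_h|_W$ so close to $F$ that its denominator stays positive and this difference is $\frac18$-Lipschitz. This history $h$ has the required properties. ∎

**Lemma 5.5.** *A minimal set $K$ carries at most one stationary distribution of the belief process.*

*Proof.* By Lemma 5.4 and compactness, there are $\delta\in(0,1)$, $\xi>0$, and $\ell\geq1$ with the following property. From each $p\in K$, some history of length at most $\ell$ has probability at least $\xi$ and contracts by $1/8$ the distance to every $q\in K$ with $\|p-q\|\le2\delta$.

**Nearby beliefs merge.** Fix $p,q\in K$, and let $\mathbb P_p$ be the law of the infinite history when the initial belief is $p$. Under $\mathbb P_p$, define
$$D_t=\inf_{r\ge0}\|B_t-r\,qM_{H_t}\|,\qquad \tau=\inf\{t:D_t>\delta\}.$$
The calculation in (5) shows that $D_t$ is a supermartingale, so $\mathbb P_p(\tau<\infty)\le D_0/\delta$. Before $\tau$, the belief $q\cdot H_t$ is defined and
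$$D_t\le\|B_t-q\cdot H_t\|\le2D_t.$$
The second inequality holds because $\|B_t-r(q\cdot H_t)\|\ge|1-r|$.

Suppose $0<D_0\le\delta$, and let $n\le\ell$ be the length of the contracting history. Then $Z=D_n/D_0$ has mean at most one, and is at most $1/4$ with probability at least $\xi$. The identity $2\sqrt Z=1+Z-(1-\sqrt Z)^2$ gives $\mathbb E\sqrt Z\le1-\xi/8$. Since $\sqrt{D_t}$ is also a supermartingale, iteration over blocks of length $\ell$ yields
$$\mathbb E_p\big[\sqrt{D_t};\,t<\tau\big]\le C\rho^t\sqrt{D_0}\tag{6}$$
for some $\rho\in(0,1)$. In particular, $D_t\to0$ almost surely on $\{\tau=\infty\}$.

Consider
$$\Sigma=\sum_t\mathbb E_p\big[\omega_\alpha(2D_t)^2;\,t<\tau\big].$$
Splitting according to whether $D_t\le\rho^t$ and using (6), we bound term $t$ by $C(1+t)^{-2\alpha}+C\rho^{t/2}$. This is summable because $\alpha>1/2$. Each term tends to zero with $D_0$, since $\mathbb E_pD_t\le D_0$. Hence $\Sigma\to0$ uniformly as $\|p-q\|\to0$.

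**Nearby beliefs generate nearby laws.** Define two more laws, both with the initial state drawn from $p$. Under $\mathbb P'$, the agent plays $\pi(\cdot;q\cdot H_t)$, acting arbitrarily if that belief is undefined. Under $\tilde{\mathbb P}$, it does so before $\tau$ and plays $\pi(\cdot;p\cdot H_t)$ afterwards.

The laws $\mathbb P_p$ and $\tilde{\mathbb P}$ have the same conditional observation probabilities. The chain rule, the bound $\mathrm{KL}\le\chi^2$, and exploration give $\mathrm{KL}(\mathbb P_p\Vert\tilde{\mathbb P})\le C\Sigma$. Next, $\mathrm{TV}(\tilde{\mathbb P},\mathbb P')\le\tilde{\mathbb P}(\tau<\infty)$. Finally, $\mathrm{TV}(\mathbb P',\mathbb P_q)\le\|p-q\|$, because these two laws use the same history policy. With Pinsker's inequality, whenever $\|p-q\|$ is small enough,
$$\mathrm{TV}(\mathbb P_p,\mathbb P_q)<\tfrac12,\qquad \mathbb P_p(\tau=\infty)>\tfrac12.\tag{7}$$

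**Uniqueness.** Let $\mu,\nu$ be ergodic stationary distributions on $K$. By exploration their supports are invariant, so both equal $K$. By Birkhoff's theorem, we can choose arbitrarily close $p,q$ from which the empirical distributions converge almost surely to $\mu,\nu$, respectively.

By (6) and (7), there is an infinite history along which both convergences hold and $\|p\cdot h_t-q\cdot h_t\|\to0$. Thus $\mu=\nu$. Ergodic decomposition completes the proof. ∎

*Proof of Theorem 5.1.* The transition operator
$$Pf(b)=\sum_{a,o}\pi(a;b)\,\|bM_{ao}\|\,f(b\cdot ao)$$
preserves continuity. We follow Breiman's argument [6]. For a countable dense set of continuous $f$, the averages of the bounded martingale differences $f(B_{t+1})-Pf(B_t)$ tend to zero almost surely. Every weak limit point of the empirical distributions is therefore stationary. It is also supported on $\Omega$. Lemmas 5.3 and 5.5 leave only one limit point, which proves convergence.

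For the state values, let $f_s(b)$ be the expectation of $\mathbf 1\{S_0=s\}G_0$ from initial belief $b$. Then
$$f_s(b)=\sum_{h,a}\gamma^{|h|}\,\pi(ha;b)\;b(s)\,e_sM_hR(\cdot,a),$$
where $\pi(ha;b)$ is the product of the action probabilities along $ha$. Each term is continuous where $bM_h\ne0$. It is also bounded by $C\|bM_h\|$, so it is continuous everywhere. The series converges uniformly in the history length, and hence $f_s$ is continuous.

The summands in (2) are $\mathbb Ef_s(B_t)$ and $\mathbb EB_t(s)$. By bounded convergence, both sums divided by $N$ have limits.

It remains to control the denominator. Consider the graph of state transitions which have positive probability under some action. By exploration, any given path of length at most $|\mathcal S|$ from the current state is followed with conditional probability bounded away from zero. If a realizable $s$ belongs to a closed communicating class, its limiting expected frequency is therefore positive, and (2) converges. Otherwise its expected number of visits is finite. Both sums in (2) then converge absolutely, and the denominator is positive. ∎

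Replacing $f_s(b)$ by $b(s)\pi(a;b)$ also gives a limiting meaning to $\Pr(a\mid s)$, the term whose definition is questioned in [1].

### 5.1 Limits of the Results

**Regularity of the Policy.** Theorems 4.5 and 4.6 show that neither hypothesis of Theorem 5.1 can be dropped. The exponent cannot be lowered either.

**Theorem 5.6.** *There is a POMDP with two states, two actions, two observations, and positive matrices $M_{ao}$ in which, for every $\alpha\in(0,1/2)$, some exploring $\alpha$-regular policy has no state values.*

**Action Gaps.** In the greedy examples, the advantage of the best action becomes arbitrarily small along the trajectory. This feature is unavoidable.

**Proposition 5.7.** *Suppose all transition probabilities are positive. If the best action exceeds all others in $Q^*$ by a fixed $\eta>0$ at every belief reached by the greedy policy, then that policy has state values.*

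Both proofs are in the appendix.

## 6 Conclusions

The ill-definedness identified by Baisero and Amato persists when the agent is optimal, the environment has two states, and the transitions are almost uniform. It survives changes of averaging scheme, $\varepsilon$-greedy exploration, and sparse regularization. It does not survive any positive amount of Shannon entropy regularization, in any finite POMDP.

These results concern existence. State values which exist can still be biased [1, 18], and our examples are specially constructed, so they do not show that divergence is typical. We leave open the endpoint $\alpha=1/2$, and whether Theorem 4.1 holds with rational parameters. The proof of Theorem 5.1 uses exact Bayesian updates, and does not cover learned recurrent representations.

## A Additional Lemmas and Proofs

### A.1 Leaders under Random Exploration

**Lemma A.1.** *In the process of Theorem 4.5, start from $(v_1,v_2,v_3)=(-X_0,-1/3,0)$, with $X_0\in\mathbb Z-1/3$ sufficiently large. There are deterministic $N_k\to\infty$ such that $k\bmod3$ leads for an expected fraction at least $0.85$ of the first $N_k$ steps.*

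*Proof.* Put $\theta=1-\varepsilon$. Constants may depend on $\theta$. For an index $i$, write $U=v_i-v_{i-1}$ and $W=v_i-v_{i+1}$. A *run* of $i$ with lead $X$ starts with $0<U\le11$ and $W=X$, and ends when $W$ first becomes negative. Run 0 is a run of $i=3$ with lead $X_0$.

A uniform action contributes no drift to either difference. During the run, the leader is $i$ or $i-1$. The drift of $(U,W)$ is $\theta(10,-1)$ in the first case and $\theta(1,11)$ in the second.

The martingale parts have bounded increments. By Kolmogorov's inequality, with conditional probability $1-O(X^{-1/3})$ they stay within $X^{2/3}$ for $2X/\theta$ steps. On this event $U_t\ge\theta t-X^{2/3}$, so $i$ leads after the first $O(X^{2/3})$ steps. Until the run ends,
$$U_t=10\theta t+O(X^{2/3}),\qquad W_t=X-\theta t+O(X^{2/3}).$$
The run therefore lasts $X/\theta+O(X^{2/3})$ steps. It is followed by a run of $i+1$ with lead $U-W=10X+O(X^{2/3})$.

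For large $X_0$, successive leads at least double. The failure probabilities and relative errors thus sum to $O(X_0^{-1/3})$. With probability $1-O(X_0^{-1/3})$, simultaneously for all $k$, run $k$ has length $(1+O(X_0^{-1/3}))10^kX_0/\theta$.

Take $N_k=\lfloor\sum_{j\le k}10^jX_0/\theta\rfloor$. The last term is at least $0.9$ of the sum, so the expected fraction in question is at least $0.9-O(X_0^{-1/3})$. ∎

### A.2 Proof of Theorem 5.6

**The POMDP.** Take states and actions in $\{\pm1\}$, observations in $\{0,1\}$, a uniform initial belief, and
$$R(s,a)=a,\qquad M_{ao}(s,s')=\frac{1+s'(s/10+m_{ao})}4,\qquad m_{ao}=a(0.2+0.4o).$$
Each observation is a fair bit independent of the past. The belief mean evolves by $z\mapsto z/10+m_{ao}$ and stays in $[-2/3,2/3]$. If two distinct histories have a longest common suffix of length $n$, their beliefs therefore satisfy
$$\|b-b'\|\ge\tfrac2{15}10^{-n}.\tag{8}$$

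**The Policy.** Choose $\beta>1$ with $2\alpha\beta<1$, and a large $\ell$. Put $\ell_k=\lceil\ell^{\beta^k}\rceil$, $v_0=1/2$, and $v_k=\ell_k^{-\alpha}$ for $k\ge1$.

The *level* $k_t$ is the number of trailing zeros among the observations in $H_t$. Define $\sigma_k(t)=(-1)^k$ for $t<\ell_k$. For $t\ge\ell_k$, define
$$\sigma_k(t)=\operatorname{sign}\sum_{u=t-\ell_k}^{t-1}\mathbf 1\{k_u=k+1\}A_u,\tag{9}$$
with $\operatorname{sign}0=1$. The agent draws $A_t$ with mean $v_{k_t}\sigma_{k_t}(t)$.

Suppose two histories share a suffix of length $n$. If either has a level $k$ with $\ell_k+k+2\le n$, their action distributions agree. Otherwise both action means are $O((1+n)^{-\alpha})$. By (8), the policy is an $\alpha$-regular function of the reachable beliefs.

The modulus $\omega_\alpha$ is concave on $[0,2]$. McShane's formula $\inf_{b'}[\pi(1;b')+C\omega_\alpha(\|b-b'\|)]$, taken over reachable $b'$ and clipped to $[1/4,3/4]$, extends it to an exploring $\alpha$-regular policy on all beliefs.

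**Propagation of Signs.** Fix $K\ge1$ and $\sigma=(-1)^K$. Put $t_K=K+1$ and $t_j=t_{j+1}+\ell_j$ for $j<K$. Note that $t_0=o(\ell_K)$ as $K\to\infty$. Let
$$\epsilon_j=\max_{t_j\le t<\ell_K}\Pr(\sigma_j(t)\ne\sigma),$$
so that $\epsilon_K=0$.

Fix $j<K$ and $t\in[t_j,\ell_K)$, and put $w=2^{-j-2}$. In the window of (9) for $\sigma_j(t)$, let $Y$ count the times of level $j+1$. Let $Y'$ count the times $u$ with $\sigma_{j+1}(u)\neq\sigma$.

Any two events counted by $Y$ are disjoint or independent. Thus $\mathbb EY=w\ell_j$ and $\operatorname{Var}Y\le w\ell_j$. Also $\mathbb EY'\le\ell_j\epsilon_{j+1}$.

The sum in (9), multiplied by $\sigma$, is at least $v_{j+1}(Y-2Y')-|Z|$, where $Z$ is a sum of martingale differences with variance at most $\ell_j$. This is positive if
$$Y\ge w\ell_j/2,\qquad Y'\le w\ell_j/8,\qquad |Z|<v_{j+1}w\ell_j/4.$$
The Chebyshev and Markov inequalities give
$$\epsilon_j\le\frac{8\epsilon_{j+1}}w+\frac4{w\ell_j}+\frac{16}{v_{j+1}^2w^2\ell_j}.$$
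Unrolling this recursion,
$$\epsilon_0\le\sum_{j\ge0}2^{C(j+1)^2}\,\ell^{-(1-2\alpha\beta)\beta^j}.$$
The bound is independent of $K$ and tends to zero as $\ell\to\infty$. Choose $\ell$ so that $\epsilon_0+v_1\le0.005$ for every $K$.

**Values.** Every entry of $M_{ao}$ is at least $0.075$, so $\Pr(S_t=s,\ k_u=0)\ge0.075$ whenever $1\le t\le u$. For $t_0\le t\le u<\ell_K$, it follows that
$$\sigma\,\mathbb E[\mathbf 1\{S_t=s\}A_u]\ge\tfrac12(0.075)-\epsilon_0-v_1\ge0.03.$$
In the numerator of (2) with $N=\ell_K$, the terms with $t<t_0$ contribute $o(\ell_K)$, and rewards at times $u\ge\ell_K$ contribute $O(1)$. Hence $(-1)^K\bar V^\pi_{\ell_K}(s)\ge0.03-o(1)$, and state values do not exist. ∎

### A.3 Proof of Proposition 5.7

Let $Z$ be the closure of the set of beliefs reached by the greedy policy. Since $Q^*$ is Lipschitz, the gap holds throughout $Z$, and there is $\delta\in(0,1)$ such that beliefs in $Z$ within distance $2\delta$ have the same greedy action. The greedy belief process preserves $Z$.

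For $p,q\in Z$, define $D_t$, $\tau$, and $\mathbb P'$ as in Lemma 5.5. The supermartingale property of $D_t$ holds for any policy, and now $\mathbb P_p$ and $\mathbb P'$ agree until $\tau$. Hence
$$\mathbb E_pD_t\le\|p-q\|,\qquad \mathbb P_p(\tau<\infty)\le\frac{\|p-q\|}{\delta},\qquad \mathrm{TV}(\mathbb P_p,\mathbb P_q)\le\Big(1+\frac1\delta\Big)\|p-q\|.$$
For every $f\in C(Z)$, the functions $P^tf$ are therefore equicontinuous. Their averages are relatively compact by the Arzelà–Ascoli theorem, and so converge by the mean ergodic theorem for contractions.

Apply this to $b(s)$ and to $f_s(b)$, which is continuous on $Z$ as in the proof of Theorem 5.1. Positive transitions bound $\Pr(S_t=s)$ away from zero for $t\ge1$, so (2) converges. ∎
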